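# A WASSERSTEIN RESTRICTED ISOMETRY PROPERTY FOR HIGH-DIMENSIONAL GAUSSIAN MIXTURES MEASURED THROUGH FEW FIXED MATRICES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A Gaussian mixture in $\mathbb R^p$ cannot be learned through a single $p\times m$ measurement matrix with $m<p$. We ask how many fixed matrices are needed to recover every $K$-component mixture stably. We prove a restricted isometry property: on average over a bank of Gaussian matrices, the Wasserstein distance between the parameters of any two mixtures is preserved up to a factor $1\pm\epsilon$. No separation or lower bound on the weights is assumed.

For the weights and centers, at fixed $\epsilon$, it suffices to take $m\gtrsim\log K$ and $O((p/m)\log K)$ matrices, provided that $K\log K\le p$. Both orders are optimal. When arbitrary covariances are included, the optimal number is $\Theta((p/m)^2\log K)$, provided that $m\gtrsim K\log^2K+\log p$. A paired design needs only $m\gtrsim\log K$ and $K\log K\le p$, at the price of one more factor $\log K$. A stable estimator follows, although we do not show that it can be computed in polynomial time.

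**Index Terms—** Compressive sensing, Gaussian mixture model, Restricted isometry property, Wasserstein distance, Johnson–Lindenstrauss lemma

## 1. INTRODUCTION

Compressive sensing rests on a uniform guarantee. One random matrix preserves the distances between all sparse signals, so a sensor can be built once and trusted on every input. This is the restricted isometry property (RIP) [1].

When the goal is to learn a distribution, one matrix is not enough, because it reveals nothing outside its column space. Pourkamali Anaraki and Hughes [2] therefore draw a new matrix for every sample. They prove that the center and principal components can then be estimated consistently, and they propose an algorithm for Gaussian mixture models (GMMs) without a recovery guarantee. Their paper stresses the need for multiple matrices and leaves open how many are required.

The difficulty is that a projected mixture carries no labels. We are not told which component seen through one matrix corresponds to which component seen through another, and components can merge. Moreover, once the matrices are fixed, a mixture can be placed so as to exploit their null spaces.

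In this paper, we prove an RIP for mixtures under the dimension conditions listed in the abstract. The number of matrices is the number needed to identify one Gaussian, multiplied by $O(\log K)$, or by $O(\log^2K)$ for the paired design. A factor $\log K$ is already necessary for identifiability. The main step is a uniform version of the lower half of the Johnson–Lindenstrauss lemma. For every weighted set of $2K$ points, a typical matrix in the bank shrinks no distance appreciably once a small fraction of the weight is removed.

Section 2 fixes the model and reviews earlier results. Section 3 treats the centers. Section 4 treats full GMMs and their estimation, and Section 5 gives the lower bounds.

## 2. NOTATION AND RELATION TO PRIOR WORK

Throughout, $K\ge2$, $N=2K$ and $0<\epsilon<1$. Logarithms are natural unless marked otherwise. The letters $C,c$ denote positive absolute constants, and $C_\epsilon$, $C_\delta$ depend only on their subscripts. We write $\|\cdot\|$ for Euclidean and Frobenius norms, and $\|\cdot\|_{\rm op}$ for the spectral norm.

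A mixture $\sum_jw_j\mathcal N(\mu_j,\Sigma_j)$ has *mixing measure* $\sum_jw_j\delta_{(\mu_j,\Sigma_j)}$ and *center measure* $\sum_jw_j\delta_{\mu_j}$. We compare such measures in the 1-Wasserstein distance $W$, with $\|(\mu,\Sigma)\|^2=\|\mu\|^2+\|\Sigma\|^2$.

Each sample $x$ is observed as $R_l^Tx$. Here $R_l$ is one of $R_1,\dots,R_L\in\mathbb R^{p\times m}$, chosen without looking at $x$. Finite GMMs are identifiable [3], so the law of $R_l^Tx$ determines the unlabeled weighted set of pairs $(R_l^T\mu_j,R_l^T\Sigma_jR_l)$. In particular, it determines the image of the center measure under
$$\pi_l\mu=R_l^T\mu/\sqrt m. \tag{1}$$
For $m\ge2$, put $k=\lfloor m/2\rfloor$, and let $A_l$ and $A_l'$ be the first and second blocks of $k$ columns of $R_l/\sqrt k$. The same law determines the image of the mixing measure under
$$\pi_l(\mu,\Sigma)=(A_l^T\mu,\ A_l^T\Sigma A_l'). \tag{2}$$
We write $\pi G$ for the image of a measure $G$ under $\pi$. Linear maps $\pi_1,\dots,\pi_L$ satisfy **WRIP$(K,\epsilon)$** if
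$$(1-\epsilon)W(G,G')\le\frac1L\sum_{l=1}^LW(\pi_lG,\pi_lG')\le(1+\epsilon)W(G,G') \tag{3}$$
for all probability measures $G,G'$ with at most $K$ atoms each.

With a fresh matrix for each sample, minimax rates for one covariance are known [4]. A mixture fixed in advance stays separated under a random projection to $O(\log K)$ dimensions [5, 6]. A discrete measure fixed in advance is determined by $p+1$ random directions [7].

Guarantees that hold for all inputs mostly concern injectivity. Point sets are studied in [8, 9, 10]. For GMMs, Fraiman, Moreno and Ransford [11] use $(2K-1)(p^2+p-2)/2+1$ directions. The closest quantitative result that we know is due to Dym et al. [10]. For equally weighted point sets and the 2-Wasserstein distance, they obtain distortion $\tilde O(K^2)$ from $\tilde O(K^2p)$ one-dimensional projections. They also show that one-dimensional projections force distortion $\Omega(\sqrt K)$ in that setting. For the distance $W$ and $K\log K\le p$, we obtain distortion close to one for arbitrary weights, using $O(p\log K)$ measurement vectors arranged in blocks of size $O(\log K)$.

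Our proofs borrow several ideas.

- Lemma 2 combines the transportation method [12, 13], information bounds for adaptively chosen statistics [14], and Gaussian smoothing in place of a net [15]. Related asymptotic bounds appear in projection pursuit [16].
- Theorem 3 uses Gaussian localization [17, 18]. It is a metric counterpart of the entropy bounds for subspace designs in [19].
- Lemma 6 follows the moment method of [20, 21].

We use the following standard facts [22]. A 1-Lipschitz function of a standard Gaussian vector has variance at most one. It exceeds its mean, or its median, by more than $t$ with probability at most $e^{-t^2/2}$. A standard Gaussian $a\times b$ matrix has expected spectral norm at most $\sqrt a+\sqrt b$.

## 3. RESTRICTED ISOMETRY FOR THE CENTERS

**Theorem 1.** *Let $R_1,\dots,R_L$ have independent $\mathcal N(0,1)$ entries, and assume that*
$$m\ge C_\epsilon\log K,\qquad L\ge C_\epsilon\,\frac{p+K\log K}{m}\,\log K. \tag{4}$$
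*Then the maps (1) satisfy WRIP$(K,\epsilon)$ with probability at least $1-e^{-p}$.*

The proof passes through a quadratic inequality. Let $V$ be a Euclidean space. For a tuple $X=(x_1,\dots,x_N)\in V^N$, put $\|X\|^2=\sum_u\|x_u\|^2$ and $\pi X=(\pi x_u)_u$. An $N\times N$ matrix $B$ acts by $(BX)_u=\sum_vB_{uv}x_v$. Let $\mathcal B$ be the set of $N\times N$ matrices with spectral norm at most one and at most two nonzero entries in each row.

We call linear maps $\pi_1,\dots,\pi_L$ on $V$ **$\delta$-regular** if, for all $z\in V$, $X\in V^N$ and $B_1,\dots,B_L\in\mathcal B$,
$$\frac1L\sum_l\|\pi_lz\|^2\le(1+\delta)\|z\|^2, \tag{5}$$
$$\frac1L\sum_l\|B_l\pi_lX\|^2\ge\frac{1-\delta}L\sum_l\|B_lX\|^2-\gamma\|X\|^2,\qquad\gamma=\frac{\delta^3}{\log N}. \tag{6}$$
The matrices $B_l$ allow a different pairing of the points in each projection. Regularity is preserved by increasing $\delta$, by restricting to a subspace, and by taking orthogonal direct sums $\pi_l\oplus\pi_l'$. In particular, a regular family remains regular when applied to all the columns, or all the rows, of a matrix.

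**Lemma 2.** *Let $0<\delta\le1/4$, and let the $R_l$ have independent $\mathcal N(0,1)$ entries. If $m\ge C_\delta\log N$ and $Lm\ge C_\delta(p+N\log N)\log N$, then the maps (1) are $\delta$-regular with probability at least $1-e^{-p}$.*

*Proof.* The proof is in the Appendix. $\square$

**Theorem 3.** *Let $\pi_1,\dots,\pi_L$ be $\delta$-regular with $\delta\le1/4$. For every probability measure $\nu$ whose support $S$ has at most $N$ points, there are sets $O_l\subseteq S$ such that*
$$\frac1L\sum_l\nu(O_l)\le2\delta^2$$
*and $\|\pi_l(z-z')\|\ge(1-2\delta)\|z-z'\|$ for all $z,z'\in S\setminus O_l$.*

*Proof.* Write $S=\{z_u\}$ and $\nu_u=\nu(\{z_u\})$. For a pair $e=\{u,v\}$, put $\Delta_e=z_u-z_v$. Call $e$ *bad for $l$* if $\|\pi_l\Delta_e\|^2<(1-2\delta)\|\Delta_e\|^2$.

For each $l$, give point $u$ capacity $\nu_u$ and process the bad pairs one at a time. Assign to each pair the smaller remaining capacity of its endpoints, call this amount $w^l_e$, and subtract it from both. Set $w_e^l=0$ for the other pairs. Let $O_l$ be the set of exhausted points. Every bad pair meets $O_l$, at most $N$ pairs have $w_e^l>0$, and $\nu(O_l)\le2\sum_ew_e^l$. It therefore suffices to prove $L^{-1}\sum_{l,e}w_e^l\le\delta^2$.

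Take any $\bar z\in V$ and set $x_u=\sqrt{\nu_u}(z_u-\bar z)$. For each pair with $w^l_e>0$, give $B_l$ the row
$$\sqrt{w_e^l/2}\,\big(\mathbf e_u/\sqrt{\nu_u}-\mathbf e_v/\sqrt{\nu_v}\big)^T,$$
where $\mathbf e_u$ is a standard basis vector. Pad $X$ and $B_l$ with zeros. Since $\sum_{e\ni u}w_e^l\le\nu_u$, we have $B_l\in\mathcal B$. Then (6) and the definition of a bad pair give
$$\frac{\delta}{2L}\sum_{l,e}w_e^l\|\Delta_e\|^2\le\gamma\sum_u\nu_u\|z_u-\bar z\|^2. \tag{7}$$
This step used only the capacity constraints, and not the normalization of $\nu$.

We now localize (7). Let $Z\sim\nu$ and $\xi=\sqrt t\,Z+g$, where $g$ is an independent standard Gaussian vector. Let $\varphi_u$ be the density of $\xi$ given $Z=z_u$. For each $\xi$, apply (7) with capacities $\nu_u\varphi_u(\xi)$, pair weights $w_e^l\min\{\varphi_u(\xi),\varphi_v(\xi)\}$, and $\bar z=\mathbb E[Z\mid\xi]$.

For $g_0\sim\mathcal N(0,1)$, we have $\int\min\{\varphi_u,\varphi_v\}=\mathbb P(4g_0^2>t\|\Delta_e\|^2)$. Integrating over $\xi$ therefore gives
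$$\frac\delta{2L}\sum_{l,e}w_e^l\|\Delta_e\|^2\,\mathbb P\big(4g_0^2>t\|\Delta_e\|^2\big)\le\gamma\,\mathrm{mmse}(t),$$
where $\mathrm{mmse}(t)=\mathbb E\|Z-\mathbb E[Z\mid\xi]\|^2$.

The mutual information satisfies $\frac d{dt}I(Z;\xi)=\frac12\mathrm{mmse}(t)$ [23] and is at most $\log N$. Hence $\int_0^\infty\mathrm{mmse}(t)\,dt\le2\log N$. On the left, each pair contributes
$$\int_0^\infty\|\Delta_e\|^2\,\mathbb P\big(4g_0^2>t\|\Delta_e\|^2\big)\,dt=4,$$
whatever its length. Thus $2\delta L^{-1}\sum_{l,e}w_e^l\le2\gamma\log N=2\delta^3$. $\square$

**Theorem 4.** *A $\delta$-regular family with $\delta<1/6$ satisfies WRIP$(K,6\delta)$.*

*Proof.* Let $G\ne G'$, let $\Gamma$ be an optimal coupling, and put $\omega=W(G,G')$. Projecting $\Gamma$ and applying the Cauchy–Schwarz inequality to (5) gives the upper bound in (3).

For the lower bound, weight each pair by its transport cost:
$$\Lambda(x,y)=\Gamma(x,y)\|x-y\|/\omega.$$
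This is a probability measure. Apply Theorem 3 to the average $\nu$ of its two marginals. Let $E_l$ be the set of pairs with an endpoint in $O_l$. Then $\beta:=L^{-1}\sum_l\Lambda(E_l)\le4\delta^2$.

By Kantorovich duality, there is a 1-Lipschitz $f$ with $f(x)-f(y)=\|x-y\|$ on the support of $\Gamma$. The function $f_l(\pi_lz)=(1-2\delta)f(z)$ is well defined and 1-Lipschitz on $\pi_l(S\setminus O_l)$. Extend it to a 1-Lipschitz function on the whole space. Testing against $f_l$ gives
$$\frac{W(\pi_lG,\pi_lG')}\omega\ge(1-2\delta)\big(1-\Lambda(E_l)\big)-\int_{E_l}\frac{\|\pi_l(x-y)\|}{\|x-y\|}\,d\Lambda .$$
By Cauchy–Schwarz and (5), the average over $l$ of the last integral is at most $\sqrt{(1+\delta)\beta}\le3\delta$. The average of the right side is therefore at least $1-2\delta-4\delta^2-3\delta\ge1-6\delta$. $\square$

Theorem 1 follows from Lemma 2 and Theorem 4 with $\delta=\epsilon/6$. The covariances play no role in it and may be arbitrary.

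## 4. COMPRESSIVE GAUSSIAN MIXTURES WITH UNKNOWN COVARIANCES

We now include the covariances, using the maps (2).

**Theorem 5.** *Let $2\le m\le p$.*

*(a) Independent design. Let the $R_l$ have independent $\mathcal N(0,1)$ entries, and assume that*
$$m\ge C_\epsilon\big(K\log^2K+\log(pL)\big),\qquad L\ge C_\epsilon(p/m)^2\log K.$$
*Then the maps (2) satisfy WRIP$(K,\epsilon)$ with probability at least $1-5e^{-k}$.*

*(b) Paired design. Assume that (4) holds with $J$ in place of $L$. Draw $A_1,\dots,A_J,A_1',\dots,A_J'\in\mathbb R^{p\times k}$ with independent $\mathcal N(0,1/k)$ entries, and use the $L=J^2$ measurement matrices $\sqrt k\,[A_i\ A_j']$. Then the maps (2) satisfy WRIP$(K,\epsilon)$ with probability at least $1-2e^{-p}$.*

Part (a) needs a matrix concentration bound with no logarithmic factor.

**Lemma 6.** *Let $T_l$ be positive semidefinite $D\times D$ matrices with $\sum_lT_l\preceq I$ and $\|T_l\|_{\rm op}\le\theta$. Let $A_l'\in\mathbb R^{qk\times k}$ have independent $\mathcal N(0,1/k)$ entries. If $q\theta\le1$ and $k\ge\log(Dqk)$, then with probability at least $1-e^{-k}$,*
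$$\Big\|\sum_lT_l\otimes(A_l'A_l'^T-I)\Big\|_{\rm op}\le C\sqrt{q\theta}.$$

*Proof.* The proof is in the Appendix. $\square$

*Proof of Theorem 5.* Put $\delta=\epsilon/18$ and $\gamma=\delta^3/\log N$. By Theorem 4, it suffices to prove that the mean part and the covariance part of (2) are each $3\delta$-regular. Below, $X$ is a tuple of $N$ square matrices with $\|X\|=1$.

**(b)** By Lemma 2, both $\{A_i^T\}$ and $\{A_j'^T\}$ are $\delta$-regular with the stated probability. The mean part consists of $J$ copies of the first family, so it is regular.

For the covariance part, (5) holds with constant $(1+\delta)^2\le1+3\delta$. For each $i$, apply (6) to the rows of $A_i^TX$:
$$\frac1J\sum_j\|B_{ij}A_i^TXA_j'\|^2\ge\frac{1-\delta}J\sum_j\|B_{ij}A_i^TX\|^2-\gamma\|A_i^TX\|^2 .$$
Average over $i$. Then, for each $j$, apply (6) to the columns of $X$. The resulting factor is $(1-\delta)^2$, and the additive error is at most $3\gamma$, as required.

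**(a)** Put $q=\lceil p/k\rceil\le4p/m$. After adding Gaussian rows, we may assume $p=qk$. Set
$$P_l=A_lA_l^T,\qquad P_l'=A_l'A_l'^T,\qquad\alpha=c\delta^4/\log N,$$
with $c$ small. For large $C_\epsilon$, the hypotheses give
$$80q^2/(\alpha\delta)\le L\le e^k,\qquad k\alpha\ge160N\log(3N/\alpha),\qquad k\ge\log(Np^2).$$

By Lemma 2, the family $\{A_l^T\}$ is $\delta$-regular except with probability $e^{-p}$. This settles the mean part.

For a nonempty index set $H$, the matrix $[A_l]_{l\in H}$ has spectral norm at most $\sqrt q+3\sqrt{|H|}$ except with probability $e^{-2k|H|}$. Since $L\le e^k$, a union bound shows that, except with probability $2e^{-k}$,
$$\Big\|\sum_{l\in H}P_l\Big\|_{\rm op}\le10(q+|H|)\quad\text{for all }H. \tag{8}$$
In particular, $\|P_l\|_{\rm op}\le20q$. Fix $A_1,\dots,A_L$ that are regular and satisfy (8).

*Upper bound.* Apply Lemma 6 with $T_l=P_l/(2L)$. Except with probability $e^{-k}$,
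$$\frac1L\sum_lP_l\otimes P_l'\preceq\big(1+\delta+Cq/\sqrt L\big)I\preceq(1+2\delta)I.$$
This is (5) for the covariance part.

*Lower bound for fixed $B_l$.* Fix $B_1,\dots,B_L\in\mathcal B$, and put $X_l=B_lA_l^TX$ and $M_l=B_l^TB_l\otimes P_l$. Let $Q=\sum_lM_l+\lambda I$, where $\lambda=Cq^2/\delta^2$ with $C$ large.

Apply Lemma 6 to $T_l=Q^{-1/2}M_lQ^{-1/2}$, for which $\theta=20q/\lambda$. The resulting deviation is at most $\delta$. Thus, with probability at least $1-e^{-k}$,
$$\sum_l\|X_lA_l'\|^2\ge(1-\delta)\sum_l\|X_l\|^2-\delta\lambda\quad\text{for all unit }X. \tag{9}$$

*Raising the probability.* Let $H(X)=\{l:\|A_l^TX\|^2>20\}$. By (8), we have $|H(X)|<q$ and $\sum_{l\in H(X)}\|A_l^TX\|^2\le20q$. Define
$$F=\sup_{\|X\|=1}\bigg[\Big((1-\delta)\sum_{l\notin H(X)}\|X_l\|^2\Big)^{1/2}-\Big(\sum_{l\notin H(X)}\|X_lA_l'\|^2\Big)^{1/2}\bigg].$$
This is a $\sqrt{20}$-Lipschitz function of $(A_1',\dots,A_L')$.

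With probability above $1/2$, both (9) and $\max_l\|P_l'\|_{\rm op}\le20q$ hold. In that case, the indices in $H(X)$ contribute at most $400q^2$ to the left side of (9). Hence the median of $F$ is at most $\sqrt{\delta\lambda+400q^2}\le C\sqrt{\alpha L}$. By Gaussian concentration, $F\le(C+1)\sqrt{\alpha L}$ except with probability $e^{-k\alpha L/40}$.

For $a,b\ge0$, we have
$$(a-b)_+^2\ge(1-\delta)a^2-b^2/\delta. \tag{10}$$
Use (10), restore the indices in $H(X)$, and then use the regularity of $\{A_l^T\}$. We obtain
$$\frac1L\sum_l\|X_lA_l'\|^2\ge\frac{(1-\delta)^2}L\sum_l\|X_l\|^2-\frac{C\alpha}\delta\ge\frac{1-3\delta}L\sum_l\|B_lX\|^2-\gamma-\frac{C\alpha}\delta. \tag{11}$$

*All $B_l$ at once.* The set $\mathcal B$ is a union of at most $N^{2N}$ unit balls of dimension $2N$. It therefore has an $\alpha$-net, in the spectral norm, of size at most $(3N/\alpha)^{2N}$. Inequality (11) holds for all tuples from this net except with probability
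$$(3N/\alpha)^{2NL}e^{-k\alpha L/40}\le e^{-k}.$$
By the upper bound already proved, moving each $B_l$ to its net point changes either side of (6) by at most $C\alpha$. For small $c$, the total additive error is at most $2\gamma$. The failure probabilities sum to at most $5e^{-k}$. $\square$

The property (3) reduces estimation in $\mathbb R^p$ to estimation in $\mathbb R^m$, by the usual argument for ideal decoders [24]. Suppose that any method, applied to the samples measured through $R_l$, returns an estimate $\hat G_l$ of $\pi_lG$. Define the misfit of a candidate measure $H$ by
$$\mathcal M(H)=\frac1L\sum_lW(\pi_lH,\hat G_l).$$
Thus $\mathcal M(G)$ is the average error of the low-dimensional estimates.

**Corollary 7.** *Assume WRIP$(K,\epsilon)$, and let $G$ be any probability measure with a finite mean. If $\hat G$ and $H$ have at most $K$ atoms and $\mathcal M(\hat G)\le\mathcal M(H)$, then*
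$$W(\hat G,G)\le\frac{3+\epsilon}{1-\epsilon}\,W(G,H)+\frac2{1-\epsilon}\,\mathcal M(G).$$

*Proof.* The upper bound in (3) for point masses extends to all measures by integration against a coupling. Hence $\mathcal M(H)\le\mathcal M(G)+(1+\epsilon)W(G,H)$. The lower bound in (3) gives $(1-\epsilon)W(\hat G,H)\le2\mathcal M(H)$. The triangle inequality completes the proof. $\square$

For a $K$-component mixture, we may take $H=G$. A minimizer of the misfit then has at most about twice the average low-dimensional error. For a misspecified model, it also pays about three times the best $K$-atom approximation error. The number of samples needed is that of the chosen low-dimensional method, summed over the $L$ matrices.

## 5. OPTIMALITY

The first lower bound adapts the cube construction of [8, 10].

**Proposition 8.** *Let $m<p$ and $r=\lfloor\log_2(2K)\rfloor$, and let $R_1,\dots,R_L$ be arbitrary. Suppose that $L\le(\lceil b\rceil-1)r$, where $b=p/m$ or $b=\frac{p(p+1)}{m(m+1)}$. Then two different mixtures with at most $K$ components have the same law under every $R_l$. For the first value of $b$, their center measures differ.*

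*Proof.* Split the matrices into $r$ groups of size less than $b$.

For the first value of $b$, a dimension count gives a nonzero vector $d_j$ with $R^Td_j=0$ for every $R$ in group $j$. For the second value, it gives a nonzero symmetric matrix $d_j$ with $R^Td_jR=0$. Scale so that $\|d_j\|=3^{-j}$. The sums $d_T=\sum_{j\in T}d_j$, for $T\subseteq\{1,\dots,r\}$, are then distinct and have norm less than one.

Use the components $\mathcal N(d_T,I)$ in the first case and $\mathcal N(0,I+d_T)$ in the second. Form one uniform mixture over the sets $T$ of even size and another over those of odd size. Each has $2^{r-1}\le K$ components. Toggling the element $j$ matches their components under every matrix in group $j$. $\square$

Since $\lceil b\rceil-1\ge b/2$ for $b>1$, the number of matrices in Theorem 1 has optimal order when $m<p$ and $K\log K\le p$. The same holds for Theorem 5(a) throughout its range with $m<p$. The block size in Theorem 1 is also optimal.

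**Proposition 9.** *If $K\le p$ and some family of linear maps from $\mathbb R^p$ to $\mathbb R^m$ satisfies WRIP$(K,1/2)$, then $m\ge c\log K$.*

*Proof.* We may assume that $K$ is large. Let $G,G'$ be the empirical measures of two independent samples of size $K$ from the law of $z\sim\mathcal N(0,I/p)$. With probability at least $1/2$, all distances between the two samples exceed one. Thus $\mathbb EW(G,G')\ge1/2$.

Put $s_l^2=\mathbb E\|\pi_lz\|^2$. Since $\pi_lz$ is Gaussian, $s_l\le2\,\mathbb E\|\pi_lz\|$. The upper bound in (3) for point masses then gives $L^{-1}\sum_ls_l\le3$.

Let $\rho=1/100$. Round $\pi_lz$ to a $\rho s_l$-net of the ball of radius $s_l/\rho$, sending points outside that ball to zero. This uses at most $n_0=(3/\rho^2)^m+1$ values and has mean error at most $2\rho s_l$. The two rounded empirical measures have expected $\ell_1$ distance at most $2\sqrt{n_0/K}$.

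If $K\ge n_0\rho^{-4}$, it follows that $\mathbb EW(\pi_lG,\pi_lG')\le6\rho s_l$. Then (3) would give $1/4\le18\rho$, which is false. Hence $K<n_0\rho^{-4}$. $\square$

## 6. CONCLUSIONS

In the high-dimensional ranges of Theorems 1 and 5(a), near-isometric measurement of all $K$-component mixtures costs only a constant factor more than the lower bound for identifying them. Three questions remain open.

- Can the term $K\log K$ be removed from (4)?
- Does the optimal count for unknown covariances hold for every $m\gtrsim\log K$?
- Can the guarantee of Corollary 7 be attained in polynomial time?

## APPENDIX

### Proof of Lemma 2

The idea is to reveal the singular vectors of a violating configuration in decreasing order of singular value. Each carries limited information about the matrices. The measurements are therefore close to those that fresh Gaussian matrices would produce.

Set
$$\eta=\delta/11,\quad\alpha=c\delta^4/\log N,\quad\tau=\sqrt\alpha\,N^{-3/2},\quad d=p+\lceil N/\alpha\rceil,\quad M=Lm.$$
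The constant $c$ is small, and the constants $C$ below do not depend on it. The hypotheses allow us to assume that
$$M\ge d\log(1/\eta)/\alpha,\qquad m\ge C\eta^{-2}\log\big(N/(\alpha\eta)\big).$$
Add Gaussian rows so that $R=[R_1\cdots R_L]$ is $d\times M$. It suffices to prove regularity on $\mathbb R^d$.

Except with probability $2e^{-d}$,
$$\|R\|_{\rm op}\le\sqrt M+3\sqrt d,\qquad\sum_l\big(\|R_l\|-\sqrt{dm}\big)_+^2\le2L+4d. \tag{12}$$
For the second bound, note that the square root of the sum is 1-Lipschitz and has second moment at most $L$. The first bound implies (5).

Let $\mathcal E_0$ be the event that (12) holds and (6) fails. Since $3e^{-d}\le e^{-p}$, it suffices to derive a contradiction from $\mathbb P(\mathcal E_0)>e^{-d}$.

**Step 1: selecting a violation.** On $\mathcal E_0$, choose the first violating tuple $(X,B_1,\dots,B_L)$ with $\|X\|=1$ from a fixed countable dense set. Regard $X$ as an $N\times d$ matrix, and write its singular value decomposition as
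$$X=\sum_{j=1}^N\phi_ju_j^T .$$
Here the $u_j$ are orthonormal, and the $\phi_j$ are orthogonal with nonincreasing norms. Put $\Phi=[\phi_1\cdots\phi_N]$.

Let $s_j=\lceil N\|\phi_j\|^2\rceil/N$. Then $\sum_js_j\le2$, so there are at most $\binom{3N}N\le8^N$ possible sequences. Restrict to an event $\mathcal E\subseteq\mathcal E_0$ on which this sequence is constant and $\mathbb P(\mathcal E)\ge e^{-d}8^{-N}$. From now on, $R$ has its conditional law given $\mathcal E$.

**Step 2: smoothing.** Round the entries of $\phi_j$ toward zero to multiples of $\tau$, obtaining $\hat\phi_j$. Then $\|\hat\Phi\|\le1$ and $\|\Phi-\hat\Phi\|\le N\tau$. Draw fresh independent $\zeta_j\sim\mathcal N(0,I/d)$, and put
$$\hat u_j=u_j+\eta\zeta_j,\qquad\kappa=\sqrt{1+\eta^2}.$$
Let $v_1,\dots,v_N$ be the Gram–Schmidt orthonormalization of the $\hat u_j$, and set $r_j=\hat u_j-\kappa v_j$. We claim that
$$\mathbb E\big[\|r_j\|^2\mid R\big]\le CN/d\le C\alpha. \tag{13}$$

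Condition on $R$, and let $\Pi$ project onto the span of $\hat u_1,\dots,\hat u_{j-1}$. The law of $\Pi$ is invariant under rotations that fix $u_1,\dots,u_{j-1}$. Hence $\mathbb E\|\Pi u_j\|^2\le N/(d-N)$. Also $\mathbb E\|\Pi\zeta_j\|^2\le N/d$, and
$$\mathbb E\big(\|\hat u_j\|-\kappa\big)^2\le\operatorname{Var}\|\hat u_j\|^2\le C/d.$$
Since $\|r_j\|\le2\|\Pi\hat u_j\|+\big|\|\hat u_j\|-\kappa\big|$, the claim follows.

**Step 3: coupling with fresh Gaussians.** Put $\psi_j=(\hat\phi_j,\hat u_j)$ and $g_j=R^Tv_j\in\mathbb R^M$.

Consider a reference law under which $R$ is standard Gaussian, each $\hat\phi_j$ is uniform on its grid of at most $(3/\tau)^N$ points, and each $\hat u_j$ is $\mathcal N(0,\kappa^2I/d)$, all independently. The relative entropy of $(R,\psi_1,\dots,\psi_j)$ with respect to this law is at most
$$d+N\log8+j\Big(N\log\frac3\tau+\frac d2\log\frac{\kappa^2}{\eta^2}\Big)\le Cjd\log\frac1\eta\le Cj\alpha M .$$
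By data processing, the same bound holds for $(\psi_1,g_1,\dots,\psi_j,g_j)$.

Let $h_i=(\psi_1,g_1,\dots,g_{i-1},\psi_i)$. Under the reference law, $g_i$ is standard Gaussian given $h_i$. The chain rule therefore gives
$$\sum_{i\le j}\mathbb E\,\mathrm{KL}\big(\mathrm{law}(g_i\mid h_i)\,\big\|\,\mathcal N(0,I_M)\big)\le Cj\alpha M .$$

Talagrand's inequality [13] states that any law on $\mathbb R^M$ can be coupled with $\mathcal N(0,I_M)$ at a mean squared distance of at most twice its relative entropy. Draw $\tilde g_i$ from such a coupling given $(h_i,g_i)$, using fresh randomness.

The earlier $\tilde g$'s depend only on $h_i$ and on independent randomness. Thus $\tilde g_i$ is standard Gaussian conditionally on $(h_i,\tilde g_1,\dots,\tilde g_{i-1})$, and this history determines $\hat\phi_i$. Moreover, $\sum_{i\le j}\mathbb E\|g_i-\tilde g_i\|^2\le Cj\alpha M$ for every $j$. The $s_j$ are deterministic and nonincreasing, so summation by parts gives
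$$\sum_js_j\,\mathbb E\|g_j-\tilde g_j\|^2\le C\alpha M. \tag{14}$$

**Step 4: the error terms.** Split each $N\times M$ matrix $Z$ into blocks $Z_1,\dots,Z_L$ of $m$ columns, and define
$$[Z]^2=\frac1M\mathbb E\sum_l\|B_lZ_l\|^2,\qquad x^2=\frac1L\mathbb E\sum_l\|B_lX\|^2 .$$
Then $[\,\cdot\,]$ is a seminorm, and $[Z]^2\le\mathbb E\|Z\|^2/M$. With $Y=\sum_j\hat\phi_j\tilde g_j^T$, we have
$$XR=\kappa Y+\kappa\sum_j(\phi_j-\hat\phi_j)\tilde g_j^T+\kappa\sum_j\phi_j(g_j-\tilde g_j)^T+\sum_j\phi_jr_j^TR-\eta\sum_j\phi_j\zeta_j^TR. \tag{15}$$

The second, third and fourth terms each have seminorm at most $C\sqrt\alpha$. For the second, use $\|\Phi-\hat\Phi\|\le N\tau$ and $N^3\tau^2=\alpha$. For the third, use the orthogonality of the $\phi_j$ and (14). For the fourth, use orthogonality, (12) and (13).

In the last term, the $\zeta_j$ are independent of $R$, and hence of $X$ and the $B_l$. By (12), its squared seminorm is
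$$\frac{\eta^2}{Md}\,\mathbb E\sum_l\|B_lX\|^2\|R_l\|^2\le2\eta^2x^2+C\alpha .$$

**Step 5: the main term.** Fix $l$, a unit vector $b\in\mathbb R^N$ and $T>0$. Let $\tilde g_{jl}\in\mathbb R^m$ be block $l$ of $\tilde g_j$. Put
$$a_j=\langle b,\hat\phi_j\rangle,\qquad a_j'=a_j\mathbf 1\Big\{\sum_{i\le j}a_i^2\le T\Big\}.$$
With a fresh $g'\sim\mathcal N(0,I_m)$, set
$$\xi=\sum_ja_j'\tilde g_{jl}+\Big(T-\sum_ja_j'^2\Big)^{1/2}g'.$$
Each coefficient is determined before its Gaussian vector is drawn, and the squares of the coefficients sum to $T$. Successive conditioning gives $\mathbb E\exp(i\langle w,\xi\rangle+T\|w\|^2/2)=1$ for every $w\in\mathbb R^m$. Thus $\xi\sim\mathcal N(0,TI_m)$.

Except with probability $Ce^{-\eta^2m/C}$, we have $\|\xi\|\ge(1-\eta)\sqrt{Tm}$ and $\|g'\|\le2\sqrt m$. If in addition $(1-\eta^2)T\le\sum_ja_j^2\le T$, then
$$\|b^TY_l\|\ge(1-3\eta)\sqrt m\,\|b^T\hat\Phi\| .$$

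Take a union bound over the powers $T$ of $1-\eta^2$ in $[\tau^2,1]$, and over a $\tau$-net of the 2-sparse unit vectors $b$. The net has at most $CN^2/\tau$ points. Require also that $\sum_j\|\tilde g_{jl}\|^2\le4Nm$, so that $\|Y_l\|\le2\sqrt{Nm}$. By the lower bound on $m$, all these events hold with probability at least $1-\alpha$. On their intersection, every 2-sparse vector $b$ satisfies
$$(1-3\eta)\|b^TX\|\le\|b^TY_l\|/\sqrt m+CN\tau\|b\| .$$

Apply this to the rows of $B_l$, and use $\|B_l\|\le\sqrt N$. Off this event, use $\|B_lX\|\le1$. Taking the root mean square over $l$ and over the randomness, we obtain
$$[Y]\ge(1-3\eta)x-C\sqrt\alpha .$$

Since $\kappa\ge1$, the decomposition (15) now gives $[XR]\ge(1-5\eta)x-C\sqrt\alpha$. By (10) with $\eta$ in place of $\delta$,
$$[XR]^2\ge(1-11\eta)x^2-C\alpha/\eta>(1-\delta)x^2-\gamma$$
when $c$ is small. This contradicts the failure of (6) everywhere on $\mathcal E$. $\square$

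### Proof of Lemma 6

Let $A_l''$ be independent copies of $A_l'$. By Jensen's inequality, when bounding moments we may replace $A_l'A_l'^T-I$ by $A_l'A_l'^T-A_l''A_l''^T$. A rotation by $45^\circ$ shows that this difference has the law of $A_l'A_l''^T+A_l''A_l'^T$. Up to a factor two, it therefore suffices to bound the moments of
$$S=\sum_lT_l\otimes A_l'A_l''^T=\sum_{i,i'}a_{ii'}\otimes Y_iY_{i'}'^T .$$
Here $i=(l,j)$ and $i'=(l',j')$ with $j,j'\le q$. The matrices $Y_i$ and $Y_{i'}'$ are the $k\times k$ blocks of $A_l'$ and $A_{l'}''$, and
$$a_{ii'}=\mathbf 1\{l=l'\}\,T_l\otimes\mathbf e_j\mathbf e_{j'}^T .$$

Expand $\mathbb E\operatorname{tr}(SS^T)^k$ by Wick's formula. The result is a sum over a pairing $\rho$ of the $2k$ factors $Y$ and a pairing $\rho'$ of the $2k$ factors $Y'$:
$$\mathbb E\operatorname{tr}(SS^T)^k=\sum_{\rho,\rho'}w(\rho,\rho')\operatorname{tr}\sum a_{i_1i_1'}a_{i_2i_2'}^T\cdots a_{i_{2k}i_{2k}'}^T .$$
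In the inner sum, paired indices are equal. The weights $w$ are nonnegative and do not depend on the array $a$. Taking a single scalar coefficient equal to one shows that
$$\sum_{\rho,\rho'}w(\rho,\rho')=\mathbb E\operatorname{tr}(YY'^TY'Y^T)^k\le kC^{2k}.$$

Fix the pairings. Each summation index occurs in exactly two factors. Treat it as an extra column index in the earlier factor and as an extra row index in the later one, and carry it through the factors in between by an identity. The inner sum becomes an ordinary product of $2k$ matrices. Up to transposition and reordering, each of them is an identity tensored with one of the four flattenings of $a$.

- If $i$ and $i'$ are on the same side, the flattening has norm $\|q\sum_lT_l^2\|_{\rm op}^{1/2}\le\sqrt{q\theta}$.
- If $i$ is a row index and $i'$ is a column index, it is block diagonal with blocks $T_l\otimes vv^T$, where $v=\sum_j\mathbf e_j\otimes\mathbf e_j$. Its norm is at most $q\theta$.
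- In the remaining case, each block is $T_l$ tensored with a permutation matrix. Its norm is at most $\theta$.

All these norms are at most $\sqrt{q\theta}$. Hence
$$\mathbb E\|S\|_{\rm op}^{2k}\le Dqk\,\big(C\sqrt{q\theta}\big)^{2k}.$$
Since $Dqk\le e^k$, Markov's inequality completes the proof. $\square$
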